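\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\kb}{\bar k}
\newcommand{\Lb}{\bar L}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Minimax gradient-free optimization for interaction models\\ of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization, from noisy values, of a $\beta$-H\"older function of $d$ variables, $\beta>2$, that is a sum of terms depending on at most $k$ variables each. The function is strongly convex or satisfies the Polyak-{\L}ojasiewicz condition. The minimax rate was known for additive functions ($k=1$) and for unstructured functions ($k=d$). We determine it for all $k$ and $d$, with no logarithmic loss. After $T$ rounds, with $T$ above an explicit threshold, it equals $(N/T)^{(\beta-1)/\beta}$, where
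\[
N=\min\big\{d^{\frac{\beta}{\beta-1}}k^2,\ \ d^{1+\frac2\beta}k^{2-\frac4\beta},\ \ d^2\big\}.
\]
Thus interactions of any bounded order cost only a constant factor more than the additive model, the rate has two phase transitions, and the structure improves the rate if and only if $k=o(\sqrt d)$. The rate is attained by gradient descent with two queries per step. The upper bound rests on Chebyshev extrapolation and on a Jackson-type inequality for Gaussian smoothing of interaction models. The lower bound uses least favorable functions defined by a contour integral.
\end{abstract}

\section{Introduction}

Additive models are the first level of a hierarchy of structural assumptions in nonparametric statistics. At level $k$ one assumes that $f:\R^d\to\R$ is a sum of unknown functions, each depending on at most $k$ coordinates. In regression, the value of this assumption is described by Stone's dimensionality reduction principle \cite{stone85,stone94}: a $\beta$-H\"older function of this form can be estimated from $n$ observations at the rate $n^{-\beta/(2\beta+k)}$, so that $k$ takes the place of $d$.

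Akhavan and Tsybakov \cite{AT25} asked whether such a reduction occurs in gradient-free optimization, where $f$ is to be minimized from sequentially chosen noisy evaluations, and they solved the case $k=1$. This paper answers the question for the whole hierarchy. The answer is not obtained by replacing $d$ with $k$ in a known formula.

Let us recall what is known for strongly convex $\beta$-H\"older functions. The optimal dependence on the number of queries $T$ is $T^{-(\beta-1)/\beta}$ \cite{PT90}. For $\beta=2$ the minimax rate is $d/\sqrt T$, and the hard functions can be taken additive \cite{shamir13,APT20,ACPT24}, so the value of $k$ is irrelevant. For $\beta>2$, a series of papers including \cite{BP16,APT20,NG22} led to the upper bound $(d^2/T)^{(\beta-1)/\beta}$ of \cite{ACPT24}. For additive functions the minimax rate is $dT^{-(\beta-1)/\beta}$ \cite{AT25}. The same rate holds without additivity when $\beta=2$, and also when $\beta=3$ and the Hessian is Lipschitz in the Frobenius norm \cite{yu24}. From this comparison, \cite{AT25} concluded that additivity brings no substantial gain. More recently, Zhang et al.\ \cite{zhang26} and Loginov et al.\ \cite{loginov26} proved that $(d^2/T)^{(\beta-1)/\beta}$ is optimal when smoothness is measured in the operator norm. In that class additivity does help. For $1<k<d$ we are not aware of any bounds beyond those inherited from $k=1$ and $k=d$. In particular, it was not known whether pairwise interactions already destroy the gain.

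Our main result is that the minimax rate for interactions of order $k$ is $(N/T)^{(\beta-1)/\beta}$, where
\begin{equation}\label{eq:N}
N=\begin{cases}
d^{\frac{\beta}{\beta-1}}\,k^2 & \text{if } 1\le k\le k_*,\\[1mm]
d^{1+\frac2\beta}\,k^{2-\frac4\beta} & \text{if } k_*\le k\le \sqrt d,\\[1mm]
d^2 & \text{if } \sqrt d\le k\le d,
\end{cases}
\qquad\qquad k_*=d^{\frac{\beta-2}{4(\beta-1)}}.
\end{equation}
The constants do not depend on $d$, $k$ or $T$. For example, when $\beta=4$ the three values of $N$ are $d^{4/3}k^2$, $d^{3/2}k$ and $d^2$, with transitions at $k=d^{1/6}$ and $k=d^{1/2}$. The rate of \cite{AT25} and the operator-norm rate of \cite{zhang26,loginov26} are the two endpoints of \eqref{eq:N}. For fixed $k$ the rate is that of the additive model, although $f$ may have $\binom dk$ unknown components. On the other hand, interactions of order $\sqrt d$ are already as hard as arbitrary functions.

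The threshold $\sqrt d$ comes from A.~A.~Markov's inequality for polynomials, as in the Nisan--Szegedy theory of the degree of Boolean functions \cite{NS94}. If each coordinate is perturbed independently with probability $p$, the mean of $f$ is a polynomial of degree $k$ in $p$. Its value at $p=0$ can be stably recovered from values at $p\gtrsim k^{-2}$. One can therefore move $d/k^2$ coordinates at once and still remove their interference exactly. This is optimal for $k\le k_*$. For larger $k$ we use extrapolated Gaussian smoothing, and we show that its bias is reduced by the interaction structure (Lemma~\ref{lem:jackson}). A single family of hard functions (Lemma~\ref{lem:hard}) proves optimality in all three regimes.

\section{Problem setup}\label{sec:setup}

The goal is to minimize $f:\R^d\to\R$ over a closed convex set $\Theta\subseteq\R^d$. In each round $t=1,\dots,T$ we select two points $z_t,z_t'\in\R^d$ and receive
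\[
y_t=f(z_t)+\xi_t,\qquad y_t'=f(z_t')+\xi_t'.
\]
We fix $\beta>2$ and let $\ell\ge2$ be the largest integer strictly smaller than $\beta$. The letters $C,c$ denote positive constants that depend only on $\beta$ and may change from line to line. We write $\norm{\cdot}$ for the Euclidean norm and for the induced operator norm of multilinear forms, $e_j$ for the coordinate vectors, $\odot$ for the coordinatewise product, and $[n]=\{1,\dots,n\}$.

\begin{definition}
For $k\in[d]$, the class $\cI_k$ of functions with \textbf{interactions of order $k$} consists of all functions of the form
\[
f(x)=\sum_{S\subseteq[d],\ |S|\le k} f_S(x_S),\qquad x_S=(x_j)_{j\in S}.
\]
\end{definition}

The components $f_S$ are not unique and no assumption is made on them. Regularity is imposed on $f$ itself, so that the classes are nested in $k$.

\begin{definition}\label{def:holder}
The \textbf{H\"older class} $\cF_\beta(L)$ consists of the $\ell$ times continuously differentiable functions $f:\R^d\to\R$ such that
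\[
\Big|f(z)-\sum_{n=0}^{\ell}\frac1{n!}f^{(n)}(x)[z-x,\dots,z-x]\Big|\le L\norm{z-x}^\beta\qquad\text{for all }x,z\in\R^d.
\]
We write $f\in\cF_2'(\Lb)$ if $\nabla f$ is $\Lb$-Lipschitz.
\end{definition}

Since $\sum_j|u_j|^\beta\le\norm{u}^\beta$, the class $\cI_1\cap\cF_\beta(L)\cap\cF_2'(\Lb)$ is exactly the additive class of \cite{AT25}. The papers \cite{ACPT24,zhang26,loginov26} use the operator-norm condition
\begin{equation}\label{eq:tensor}
\|f^{(\ell)}(x)-f^{(\ell)}(z)\|\le L\norm{x-z}^{\beta-\ell},
\end{equation}
which implies $f\in\cF_\beta(L)$. Our hard functions satisfy \eqref{eq:tensor}, so all the results hold under either definition.

\begin{definition}
Let $\alpha>0$. A differentiable function $f$ is \textbf{$\alpha$-strongly convex} if $f-\frac\alpha2\norm{\cdot}^2$ is convex. It is an \textbf{$\alpha$-PL function} if it has a minimum $f^*$ on $\R^d$ and $\norm{\nabla f(x)}^2\ge2\alpha(f(x)-f^*)$ for all $x$.
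\end{definition}

The following quantities are used throughout:
\[
\gamma=\frac{\beta-1}{\beta},\qquad \kb=\min(k,\sqrt d),\qquad s=\frac{d}{\kb^2},\qquad \lambda=\min(\sqrt d,\,s^\gamma),\qquad
\tau=\Big(\frac{d\,\kb^2\sigma^2}{L^2\lambda^2T}\Big)^{\frac1{2\beta}}.
\]
Here $\sigma>0$ is the noise level. Note that $1\le\sqrt s\le\lambda\le s^\gamma$, that $\lambda=\sqrt d$ if $k\le k_*$, and that $\lambda=s^\gamma$ otherwise. Hence \eqref{eq:N} reads $N=d\,\kb^2\lambda^{2/(\beta-1)}$, and
\begin{equation}\label{eq:psi}
\psi_T:=L^{\frac2\beta}\Big(\frac{\sigma^2N}{T}\Big)^{\gamma}
=L^2\lambda^2\tau^{2\beta-2}=\frac{d\,\kb^2\sigma^2}{T\tau^2}.
\end{equation}

\medskip
\noindent\textbf{Algorithm 1.} Start from $x_1\in\Theta$. In round $t$, draw a pair of random vectors $(\zeta_t,v_t)$ as described below, query $z_t=x_t+\tau\zeta_t$ and $z_t'=x_t-\tau\zeta_t$, and set
\[
g_t=\frac{y_t-y_t'}{2\tau}\,v_t,\qquad x_{t+1}=\operatorname{Proj}_\Theta(x_t-\eta_tg_t).
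\]

\smallskip
\noindent\emph{Sparse randomization, used if $k\le k_*$.} Let $K$ be the polynomial of degree at most $\ell$ such that $\E[r^nK(r)]=\mathbf 1\{n=1\}$ for $n=0,\dots,\ell$, where $r$ is uniform on $[-1,1]$. With $\theta=1/(4k^2)$ and $i=0,\dots,k$, put
\[
p_i=\theta+(1-\theta)\sin^2\frac{i\pi}{2k},\qquad
\omega_i=\prod_{l\ne i}\frac{p_l}{p_l-p_i},\qquad W=\sum_{i=0}^k|\omega_i|.
\]
Draw $J\in\{0,\dots,k\}$ with $\mathbf P(J=i)=|\omega_i|/W$. Given $J$, draw mutually independent $B_j\sim\mathrm{Bernoulli}(p_J)$ and $r_j\sim U[-1,1]$, $j\in[d]$, and set
\[
\zeta_{t,j}=B_jr_j,\qquad v_{t,j}=(-1)^J\,\frac{W}{p_J}\,B_jK(r_j).
\]

\smallskip
\noindent\emph{Gaussian randomization, used if $k>k_*$.} Draw $J\in[\ell]$ with $\mathbf P(J=i)=\binom\ell i/(2^\ell-1)$ and an independent $Z\sim\mathcal N(0,I_d)$, and set
\[
\zeta_t=\frac{\sqrt J}{\kb}\,Z,\qquad v_t=(-1)^{J-1}(2^\ell-1)\,\frac{\kb}{\sqrt J}\,Z.
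\]

\medskip
The first estimator adds a random mask and Chebyshev extrapolation to the kernel estimator of \cite{PT90,AT25}. The second is a randomized Richardson extrapolation of the Gaussian estimator of \cite{NS17}. Cancellation of bias across several scales goes back to \cite{fabian67}; the new point for this estimator is the bound on its bias over $\cI_k$.

\begin{assumption}\label{ass:noise}
For every $t$, the random variables drawn by the algorithm in round $t$ are independent of $(x_t,\xi_t,\xi_t')$. Moreover, $\E[\xi_t^2]\le\sigma^2$ and $\E[(\xi_t')^2]\le\sigma^2$.
\end{assumption}

As in \cite{APT20,AT25}, the noise may be biased and dependent across rounds.

\section{Statement of the results}\label{sec:results}

We first give the upper bounds. Set
\[
T_0=\frac{\Lb^{\beta}}{L^2\sigma^{\beta-2}}\;d^{\beta/2}\,\kb^{\,2-\beta},\qquad
\bar\psi_T=\Big(1+(T_0/T)^{2/\beta}\Big)\psi_T,
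\]
so that $\bar\psi_T\le2\psi_T$ for $T\ge T_0$. Let $C_1=C_1(\beta)$ be the constant of Lemma~\ref{lem:var} below.

\begin{theorem}\label{thm:PL}
Let $f\in\cI_k\cap\cF_\beta(L)\cap\cF_2'(\Lb)$ be an $\alpha$-PL function and let Assumption~\ref{ass:noise} hold. Run Algorithm~1 with $\Theta=\R^d$ and $\eta_t=\frac{4}{\alpha(t+t_0)}$, where $t_0=1+8C_1\Lb d/\alpha$. Then
\[
\E[f(x_{T+1})-f^*]\le\frac{t_0}{T}\,(f(x_1)-f^*)+\frac C\alpha\Big(1+\frac{\Lb}{\alpha}\Big)\bar\psi_T .
\]
\end{theorem}

\begin{theorem}\label{thm:SC}
Let $f\in\cI_k\cap\cF_\beta(L)\cap\cF_2'(\Lb)$ be $\alpha$-strongly convex, let $\Theta$ be compact and convex with $\max_\Theta\norm{\nabla f}\le G$, and let Assumption~\ref{ass:noise} hold. Run Algorithm~1 with $\eta_t=\frac4{\alpha(t+1)}$ and put $\bar x_T=\frac{2}{T(T+1)}\sum_{t=1}^Ttx_t$. Then
\[
\E\Big[f(\bar x_T)-\min_\Theta f\Big]\le\frac C\alpha\Big(\bar\psi_T+\frac{dG^2}{T}\Big).
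\]
\end{theorem}

We now turn to the lower bound. Let $\Theta$ be the unit Euclidean ball. Let $\cF$ be the set of functions that satisfy the assumptions of Theorem~\ref{thm:SC} and whose global minimizer lies in $\Theta$. Suppose that the noise variables are i.i.d.\ $\mathcal N(0,\sigma^2)$. A strategy makes $2T$ queries anywhere in $\R^d$ and returns a point $\hat x$. Each query, and $\hat x$, may be any measurable function of the previous observations and of an independent random seed. The minimax risk is
\[
\mathcal R_T(d,k)=\inf_{\text{strategies}}\ \sup_{f\in\cF}\ \E\Big[f(\hat x)-\min_\Theta f\Big].
\]

\begin{theorem}\label{thm:LB}
Let $\Lb\ge2\alpha$ and $G\ge4\alpha$, and put $\psi_0=\alpha^2\min\{1,(\alpha/L)^{2/(\beta-2)}\}$. Then, for all $T\ge1$ and $1\le k\le d$,
\[
\mathcal R_T(d,k)\ge\frac c\alpha\,\min(\psi_T,\psi_0).
\]
\end{theorem}

For large $T$, Theorems~\ref{thm:SC} and~\ref{thm:LB} identify the minimax risk as $\alpha^{-1}L^{2/\beta}(\sigma^2N/T)^{\gamma}$, up to factors depending only on $\beta$. In terms of $d$, $k$ and $T$ they give the following.

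\begin{corollary}\label{cor}
Fix $\beta>2$, $\alpha,L,\sigma>0$, $\Lb\ge2\alpha$ and $G\ge4\alpha$. For all $1\le k\le d$ and $T\ge d^{\beta/2}\kb^{\,2-\beta}$,
\[
\mathcal R_T(d,k)\asymp\min\Big\{1,\ (N/T)^{\frac{\beta-1}\beta}\Big\},
\]
where $N$ is given by \eqref{eq:N} and the implied constants do not depend on $d,k,T$. If $\beta\le3$ or $k\ge\sqrt d$, this holds for all $T\ge1$.
\end{corollary}

Indeed, for $T<N$ any point of $\Theta$ has error at most $2G$. For $T\ge N$ we apply Theorem~\ref{thm:SC} and note that $d/T\le(N/T)^\gamma$. Finally, $N\ge d^{\beta/(\beta-1)}$, and this is at least $d^{\beta/2}\kb^{\,2-\beta}$ when $\beta\le3$ or $\kb=\sqrt d$.

\begin{remark}
For $k=1$ the condition on $T$ in Corollary~\ref{cor} is the condition $T\ge d^{\beta/2}$ of \cite{AT25}, and it becomes weaker as $k$ grows. We do not determine the risk for $N<T<d^{\beta/2}\kb^{\,2-\beta}$, a range that can be nonempty when $\beta>3$.
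\end{remark}

\begin{remark}
The hard functions of Theorem~\ref{thm:LB} are $\alpha$-PL and satisfy $f(0)-f^*\le\alpha$. Hence Theorem~\ref{thm:PL} is also optimal in $d$, $k$ and $T$, for $T\ge\max(N,T_0)$ and bounded initial error. We make no such claim about its dependence on $\Lb/\alpha$.
\end{remark}

\begin{remark}
Gaussian smoothing commutes with rotations. Consequently, for $k>k_*$, Theorems~\ref{thm:PL} and~\ref{thm:SC} remain true if $f$ has interactions of order $k$ in some \emph{unknown} orthonormal basis. In this range, knowing the basis does not improve the minimax rate.
\end{remark}

\section{Proofs}

Lemmas~\ref{lem:markov}--\ref{lem:var} serve the upper bounds, and Lemmas~\ref{lem:comp}--\ref{lem:hard} the lower bound. We begin with three elementary facts.

First, put $\delta_{j,u}g(x)=g(x+ue_j)-g(x)$. A function $g$ belongs to $\cI_k$ if and only if it is annihilated by every product of $k+1$ such operators with distinct indices $j$. Necessity is clear, and sufficiency follows from $g(x)=\sum_{S\subseteq[d]}(\prod_{j\in S}\delta_{j,x_j})g(0)$. Hence $\cI_k$ is a linear space that is stable under translations and under integration with respect to a parameter.

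Second, a function $f\in\cF_\beta(L)$ is $O(1+\norm{x}^\beta)$. So are its derivatives of order at most $\ell$, since the Taylor polynomial at $x$ is within $L$ of $f$ on the unit ball around $x$. We may therefore differentiate under Gaussian integrals. In particular, the heat semigroup $P_uf(x)=\E f(x+\sqrt uZ)$, $Z\sim\mathcal N(0,I_d)$, maps $\cF_\beta(L)$ into itself.

Third, the moment conditions on $K$ imply that for $F\in\cF_\beta(L)$, a unit vector $e$ and $\varrho\neq0$,
\begin{equation}\label{eq:kernel}
\Big|\frac1\varrho\,\E[F(x+\varrho re)K(r)]-\langle\nabla F(x),e\rangle\Big|\le CL|\varrho|^{\beta-1}.
\end{equation}

The next lemma is the symmetrization argument of \cite{NS94}, written for functions on $\R^d$.

\begin{lemma}\label{lem:markov}
Let $g\in\cI_k$ and let $B=(B_1,\dots,B_d)$ have i.i.d.\ $\mathrm{Bernoulli}(p)$ coordinates. For all $x,z\in\R^d$, the function $Q(p)=\E g(x+B\odot z)$ is a polynomial of degree at most $k$. If $g$ is bounded, then for all $u\in\R$,
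\[
\Big|\sum_{j=1}^d\big(g(x+ue_j)-g(x)\big)\Big|\le2\kb^2\norm{g}_\infty .
\]
\end{lemma}

\begin{proof}
Each component of $g$ involves at most $k$ of the variables $B_j$, which gives the first claim. For $z=(u,\dots,u)$, the sum in the statement equals $Q'(0)$. Markov's inequality \cite{BE95} states that $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$, so the sum is at most $2k^2\norm g_\infty$ in absolute value. It is also trivially at most $2d\norm g_\infty$.
\end{proof}

\begin{lemma}\label{lem:jackson}
Let $f\in\cI_k\cap\cF_\beta(L)$. Then, for every $h>0$,
\[
\big\|(\Id-P_{h^2})^\ell f\big\|_\infty\le CL\,d\,\kb^{\,\beta-2}h^\beta .
\]
\end{lemma}

\begin{proof}
Choose $c_1,\dots,c_\ell$ with $\sum_ic_ii^n=\mathbf 1\{n=2\}$ for $n\in[\ell]$. For $\varrho>0$ define the discrete Laplacian
\[
\Lambda_\varrho g(x)=\frac1{\varrho^2}\sum_{i=1}^\ell c_i\sum_{j=1}^d\big(g(x+i\varrho e_j)-g(x)\big).
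\]
Let $\mathcal B$ be the space of bounded continuous functions in $\cI_k$, with the supremum norm. Taylor's formula along each axis and Lemma~\ref{lem:markov} give, respectively,
\begin{equation}\label{eq:Lambda}
\big\|\Lambda_\varrho f-\tfrac12\Delta f\big\|_\infty\le CLd\varrho^{\beta-2},
\qquad
\norm{\Lambda_\varrho g}_\infty\le C\,\frac{\kb^2}{\varrho^2}\norm g_\infty\quad(g\in\mathcal B).
\end{equation}
The operators $X,Y$ considered below are convolutions with finite signed measures having all moments. They commute on continuous functions of polynomial growth and preserve membership in $\cI_k$. We use twice the identity
\begin{equation}\label{eq:tele}
X^\ell f-Y^\ell f=\sum_{n=0}^{\ell-1}X^nY^{\ell-1-n}(X-Y)f .
\end{equation}

First take $X=\Lambda_\varrho$ and $Y=\Lambda_{2\varrho}$. By \eqref{eq:Lambda}, $(X-Y)f$ belongs to $\mathcal B$ and has norm at most $CLd\varrho^{\beta-2}$. Therefore
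\[
\|\Lambda_\varrho^\ell f-\Lambda_{2\varrho}^\ell f\|_\infty\le CLd\,\kb^{\,2\ell-2}\varrho^{\beta-2\ell}.
\]
We have $\beta\le\ell+1<2\ell$ and $f(x)=O(1+\norm x^\beta)$, so $\Lambda_\varrho^\ell f\to0$ pointwise as $\varrho\to\infty$. Summing over $\varrho=2^n\kb h$, $n\ge0$, we obtain
\begin{equation}\label{eq:Lambdal}
\|\Lambda_{\kb h}^\ell f\|_\infty\le CLd\,\kb^{\,\beta-2}h^{\beta-2\ell}.
\end{equation}

Now let $A=\int_0^{h^2}P_u\,du$, which has norm $h^2$ on bounded functions, and take $X=P_{h^2}-\Id$ and $Y=A\Lambda_{\kb h}$. The heat equation gives $Xf=A(\frac12\Delta f)$. By \eqref{eq:Lambda}, $(X-Y)f$ belongs to $\mathcal B$ and has norm at most $CLd\,\kb^{\,\beta-2}h^\beta$. On $\mathcal B$, the norm of $X$ is at most $2$, and that of $Y$ is at most $C$ by \eqref{eq:Lambda}. Hence \eqref{eq:tele} yields
\[
\|X^\ell f-Y^\ell f\|_\infty\le CLd\,\kb^{\,\beta-2}h^\beta .
\]
By \eqref{eq:Lambdal}, the function $Y^\ell f=A^\ell\Lambda_{\kb h}^\ell f$ obeys the same bound, and the lemma follows.
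\end{proof}

\begin{lemma}\label{lem:bias}
Let $f\in\cI_k\cap\cF_\beta(L)$ and let Assumption~\ref{ass:noise} hold. Then
\[
\norm{\E[g_t|x_t]-\nabla f(x_t)}\le CL\lambda\tau^{\beta-1}=C\sqrt{\psi_T}.
\]
\end{lemma}

\begin{proof}
Write $x=x_t$. In both cases $v_t$ is centered and independent of $(x_t,\xi_t,\xi'_t)$, so the noise does not contribute to the conditional mean.

\emph{Sparse randomization.} For $j\in[d]$ and $p\in[0,1]$ let
\[
Q_j(p)=\frac1{2\tau}\,\E\big[\big(f(x+\tau\zeta)-f(x-\tau\zeta)\big)K(r_j)\big],
\]
where $\zeta_j=r_j$, and $\zeta_l=B_lr_l$ with $B_l\sim\mathrm{Bernoulli}(p)$ for $l\ne j$. By Lemma~\ref{lem:markov}, applied conditionally on $r_1,\dots,r_d$, this is a polynomial of degree at most $k$. The $\omega_i$ are the Lagrange weights for evaluation at $0$ from the nodes $p_0<\dots<p_k$, and $\omega_i$ has sign $(-1)^i$. Thus
\[
\E[g_{t,j}|x_t]=\sum_{i=0}^k\omega_iQ_j(p_i)=Q_j(0)
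=\frac1{2\tau}\,\E\big[\big(f(x+\tau re_j)-f(x-\tau re_j)\big)K(r)\big].
\]
By \eqref{eq:kernel} with $\varrho=\pm\tau$, each coordinate of the bias is at most $CL\tau^{\beta-1}$ in absolute value. The claim follows since $\lambda=\sqrt d$.

\emph{Gaussian randomization.} Let $h=\tau/\kb$ and $R=(\Id-P_{h^2})^\ell f$. Gaussian integration by parts gives
\[
\E[g_t|x_t]=\sum_{i=1}^\ell(-1)^{i-1}\binom\ell i\nabla P_{ih^2}f(x)=\nabla f(x)-\nabla R(x).
\]
We have $R\in\cF_\beta(2^\ell L)$, and $\norm R_\infty\le CLs\tau^\beta$ by Lemma~\ref{lem:jackson}. Applying \eqref{eq:kernel} to $R$ we get
\[
\norm{\nabla R(x)}\le CL\big(s\tau^\beta/\varrho+\varrho^{\beta-1}\big)\qquad\text{for all }\varrho>0.
\]
The choice $\varrho=s^{1/\beta}\tau$ gives the bound $CLs^\gamma\tau^{\beta-1}$, and here $\lambda=s^\gamma$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $f\in\cF_2'(\Lb)$ and let Assumption~\ref{ass:noise} hold. There is a constant $C_1$, depending only on $\beta$, such that
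\[
\E\norm{g_t}^2\le C_1\Big(d\,\E\norm{\nabla f(x_t)}^2+T\bar\psi_T\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:psi} and the definitions of $\tau$ and $T_0$,
\begin{equation}\label{eq:Tpsi}
T\bar\psi_T=\frac{d\,\kb^2\sigma^2}{\tau^2}+\Lb^2d^2\tau^2\Big(\frac{\lambda^2}{d}\Big)^{2/\beta}.
\end{equation}
The terms involving $f$ are bounded conditionally on $x_t=x$ and on $J$.

\emph{Sparse randomization.} Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The polynomial $p\mapsto\mathsf T_k\big(\frac{1+\theta-2p}{1-\theta}\big)$ equals $(-1)^i$ at $p_i$. Evaluating it at $0$ and using the convexity of $\operatorname{artanh}$ on $[0,1/2]$, we find
\[
W=\mathsf T_k\Big(\frac{1+\theta}{1-\theta}\Big)=\cosh\Big(2k\operatorname{artanh}\frac1{2k}\Big)\le\cosh(\log3)=\frac53 .
\]
Put $p=p_J$, $\zeta=\zeta_t$ and $\rho(z)=f(x+\tau z)-f(x-\tau z)-2\tau\langle\nabla f(x),z\rangle$. Then
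\begin{equation}\label{eq:gsq}
\norm{g_t}^2\le\frac{C}{p^2\tau^2}\sum_{j=1}^dB_j\Big(\tau^2\langle\nabla f(x),\zeta\rangle^2+\rho(\zeta)^2+\xi_t^2+(\xi_t')^2\Big).
\end{equation}
Given $B_j=1$, the coordinates of $\zeta$ are independent and symmetric, so
\[
\E\big[\langle\nabla f(x),\zeta\rangle^2\,\big|\,B_j=1\big]\le(\partial_jf(x))^2+p\norm{\nabla f(x)}^2 .
\]
The map $\nabla\rho$ vanishes at $0$ and is $2\Lb\tau^2$-Lipschitz. Hence
\[
\sum_{l=1}^d\big(\rho(\zeta)-\rho(\zeta-\zeta_le_l)\big)^2\le\sum_{l=1}^dB_l\big(|\partial_l\rho(\zeta)|+\Lb\tau^2\big)^2\le10\Lb^2\tau^4\sum_{l=1}^dB_l .
\]
By the Efron--Stein inequality \cite[Theorem~3.1]{BLM13}, the conditional expectation of the left-hand side bounds the conditional variance of $\rho(\zeta)$. As $\rho$ is odd, it follows that $\E[\rho(\zeta)^2|B_j=1]\le10\Lb^2\tau^4(1+pd)$. We insert these bounds in \eqref{eq:gsq} and use $1/p\le4k^2\le4d$:
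\[
\E\norm{g_t}^2\le C\Big(d\,\E\norm{\nabla f(x_t)}^2+\Lb^2d^2\tau^2+\frac{dk^2\sigma^2}{\tau^2}\Big).
\]
Since $k=\kb$ and $\lambda^2=d$, the claim follows from \eqref{eq:Tpsi}.

\emph{Gaussian randomization.} As in \cite{ACPT24}, we use a Poincar\'e inequality. Put $h=\tau\sqrt J/\kb$ and $D(z)=f(x+hz)-f(x-hz)$. The function $D$ is odd, so $\E D^2\le\E\norm{\nabla D}^2$ under the standard Gaussian measure \cite[Theorem~3.20]{BLM13}. Integration by parts gives
\[
\E[\norm Z^2D^2]=d\,\E D^2+2\E[D\langle Z,\nabla D\rangle]\le d\,\E D^2+\tfrac12\E[\norm Z^2D^2]+2\E\norm{\nabla D}^2 .
\]
Thus $\E[\norm Z^2D^2]\le(2d+4)\E\norm{\nabla D}^2$. Moreover, $\norm{\nabla D(z)}\le2h(\norm{\nabla f(x)}+\Lb h\norm z)$. Consequently,
\[
\E\norm{g_t}^2\le C\Big(d\,\E\norm{\nabla f(x_t)}^2+\frac{\Lb^2d^2\tau^2}{\kb^2}+\frac{d\,\kb^2\sigma^2}{\tau^2}\Big).
\]
We conclude by \eqref{eq:Tpsi}, because $\kb^{-2}=s/d\le\lambda^2/d\le(\lambda^2/d)^{2/\beta}$.
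\end{proof}

We now construct the hard functions. For $k=d$, Zhang et al.\ \cite{zhang26} multiply a linear form by a radial cutoff, so that no query is informative about many coefficients at once. We need the same effect inside $\cI_k$. Our cutoff is the exponential of a complex-valued additive function, integrated over a complex parameter. A shift of the contour then allows us to replace the exponential by its Taylor polynomial of degree $k$. The M\"obius functions $\phi_w$ below were suggested by the complex phases in the quantum mean estimation algorithm of Kothari and O'Donnell \cite{KO23}, viewed through the polynomial method \cite{BBCMW01}. No result of these two papers is used.

Put $a=\lambda/\sqrt d\in(0,1]$. For $w\in\mathbb C$ with $\re w\ge1$, $u\in\R$ and $x\in\R^d$, define
\[
\phi_w(u)=\frac{u}{wu+\ii},\qquad
m_w(u)=\frac{1+a}2\,\phi_w(u)+\frac{1-a}2\,\phi_w(-u),\qquad
M_w(x)=\frac1s\sum_{j=1}^dm_w(x_j).
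\]
Let $x^{(j)}$ be the vector $x$ with the sign of its $j$th coordinate reversed. For $F:\R^d\to\mathbb C$ we introduce the seminorm
\[
\tn F=\sup_{x\ne z}\frac{\|F^{(\ell)}(x)-F^{(\ell)}(z)\|}{\norm{x-z}^{\beta-\ell}}
+\frac{s}{\lambda^2}\sup_x\norm{F''(x)}
+\frac1{a\sqrt s}\sup_x\Big(\sum_{j=1}^d|F(x)-F(x^{(j)})|^2\Big)^{1/2}.
\]
Its three terms will control smoothness, convexity and the information in one query.

\begin{lemma}\label{lem:comp}
Let $\re w\ge1$. The function $M_w$ takes values in the disc $\mathbb D_w=\{z\in\mathbb C:|z|\le\kb^2/\re w\}$. Let $\Phi$ be an entire function such that $|\Phi^{(n)}(z)|\le\Gamma e^{-\re z}$ for $z\in\mathbb D_w$ and $n\in[\ell+1]$. Then $F=s\,\Phi\circ M_w$ satisfies
\[
\tn F\le C\Gamma|w|^{2\ell+2}\qquad\text{and}\qquad\sup_x\|F^{(n)}(x)\|\le Cs\Gamma|w|^{2\ell+2},\quad n\in[\ell+1].
\]
\end{lemma}

\begin{proof}
We drop the index $w$.

\emph{Step 1: one variable.} For $u\neq0$ we have $\phi(u)=1/(w+\ii/u)$. Hence, for all $u$,
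\[
|\phi(u)|\le\frac1{\re w}\le1,\qquad\re\phi(u)=|\phi(u)|^2\re w\ge|\phi(u)|^2 .
\]
The first inequality gives $M(x)\in\mathbb D_w$. The second gives
\begin{equation}\label{eq:rem}
\re m(u)\ge\frac{1+a}2|\phi(u)|^2+\frac{1-a}2|\phi(-u)|^2 .
\end{equation}
From $\ii/(wu+\ii)=1-w\phi(u)$ we get $|wu+\ii|^{-1}\le2|w|$ and $\phi'=-\ii(1-w\phi)^2$. Therefore, for $n\in[\ell+1]$,
\begin{gather*}
|\phi^{(n)}(u)|=\frac{n!\,|w|^{n-1}}{|wu+\ii|^{n+1}}\le C|w|^{2n},\qquad
|\phi'(u)+\ii|\le3|w|^2|\phi(u)|,\\
|\phi(-u)|\le\Big(1+\frac2{|{-wu}+\ii|}\Big)|\phi(u)|\le5|w|\,|\phi(u)|.
\end{gather*}
We have $m'(u)+\ii a=\frac{1+a}2(\phi'(u)+\ii)-\frac{1-a}2(\phi'(-u)+\ii)$ and $m(u)-m(-u)=a(\phi(u)-\phi(-u))$. Together with \eqref{eq:rem} and Jensen's inequality, this yields
\begin{equation}\label{eq:m}
|m'(u)+\ii a|\le3|w|^2\sqrt{\re m(u)},\qquad
|m(u)-m(-u)|\le\min\Big\{2,\ 9a|w|\sqrt{\re m(u)}\Big\}.
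\end{equation}

\emph{Step 2: sign changes.} Let $\mu=\re M(x)\ge0$. The segment from $M(x)$ to $M(x^{(j)})$ lies in $\mathbb D_w$ and has length at most $2$. Thus $|\Phi'|\le\Gamma e^{2-\mu}$ on it, and \eqref{eq:m} gives
\[
\sum_{j=1}^d|F(x)-F(x^{(j)})|^2\le81\,\Gamma^2e^{4-2\mu}a^2|w|^2\,s\mu\le C\Gamma^2|w|^2a^2s .
\]
This bounds the third term of $\tn F$.

\emph{Step 3: derivatives.} Let $q=\lambda/s$, so that $s^{-1/2}\le q\le s^{-1/\beta}\le1$. By \eqref{eq:m},
\[
\norm{M'(x)}\le\frac{a\sqrt d}s+3|w|^2\sqrt{\mu/s}\le3|w|^2q\,(1+\sqrt\mu).
\]
For $2\le n\le\ell+1$ the tensor $M^{(n)}(x)$ is diagonal, so its norm is at most its largest entry in modulus: $\|M^{(n)}(x)\|\le C|w|^{2n}/s$. By Fa\`a di Bruno's formula, $F^{(n)}=\sum_\pi F_\pi$, where $\pi$ runs over the partitions of $[n]$ and
\[
F_\pi(x)[u_1,\dots,u_n]=s\,\Phi^{(|\pi|)}(M(x))\prod_{b\in\pi}M^{(|b|)}(x)\big[(u_l)_{l\in b}\big].
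\]
Suppose that $\pi$ has $n_1$ singletons and $n_2$ larger blocks. Since $e^{-\mu}(1+\sqrt\mu)^{n_1}\le C$, we have
\begin{equation}\label{eq:Fpi}
\sup_x\norm{F_\pi(x)}\le C\Gamma|w|^{2n}A_\pi,\qquad A_\pi=s^{1-n_2}q^{n_1}\le s .
\end{equation}
This proves the bound on $F^{(n)}$. For $n=2$, the sum of the $A_\pi$ is $sq^2+1\le2\lambda^2/s$, which bounds the second term of $\tn F$.

For the first term, let $\pi$ be a partition of $[\ell]$ and put $\vartheta=\beta-\ell\in(0,1]$. The derivative of $F_\pi$ is the sum of the $F_{\pi'}$, where $\pi'$ is obtained from $\pi$ by adding the element $\ell+1$, either as a singleton or to an existing block. Let $A'_\pi$ be the largest of the corresponding $A_{\pi'}$. By \eqref{eq:Fpi},
\begin{align*}
\norm{F_\pi(x)-F_\pi(z)}&\le C\Gamma|w|^{2\ell+2}\min\big(A_\pi,\ A'_\pi\norm{x-z}\big)\\
&\le C\Gamma|w|^{2\ell+2}A_\pi^{1-\vartheta}(A'_\pi)^{\vartheta}\norm{x-z}^\vartheta .
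\end{align*}
If $n_2\ge1$, then $A_\pi\le1$ and $A_\pi'\le1$. If $n_2=0$, then $A_\pi=sq^\ell$ and $A'_\pi=\max(sq^{\ell+1},q^{\ell-1})=sq^{\ell+1}$, so that $A_\pi^{1-\vartheta}(A'_\pi)^\vartheta=sq^\beta\le1$. Summing over $\pi$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:hard}
There is a constant $C_2\ge1$, depending only on $\beta$, with the following property. For all $1\le k\le d$ there exists a real function $H\in\cI_k$ of class $C^{\ell+1}$, invariant under permutations of the coordinates, such that
\[
\nabla H(0)=(a,\dots,a)\qquad\text{and}\qquad\tn H\le C_2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=2\ell+4$. For an entire function $\Phi$ and $b\ge1$, define
\[
\cJ_b\Phi(x)=\frac{16^{\nu-1}(\nu-1)!}{2\pi\ii}\int_{b-\ii\infty}^{b+\ii\infty}\frac{e^{w/16}}{w^\nu}\;s\,\Phi(M_w(x))\,dw .
\]
For fixed $x$, the map $w\mapsto M_w(x)$ is holomorphic in $\re w>0$ and bounded in $\re w\ge1$. The integrand is therefore $O(|w|^{-\nu})$ in every strip $1\le\re w\le b$, and by Cauchy's theorem $\cJ_b\Phi$ does not depend on $b$.

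Every entire $\Phi$ satisfies the hypothesis of Lemma~\ref{lem:comp} on the line $\re w=b$ with some finite $\Gamma$. Hence we may differentiate $\ell+1$ times under the integral. Since $\int_{\re w=b}|w|^{-2}|dw|\le\pi$, Minkowski's inequality gives
\begin{equation}\label{eq:J}
\tn{\cJ_b\Phi}\le C\,\Gamma e^{b/16}.
\end{equation}

Let $\Phi_\infty(z)=e^{-z}$ and $\Phi_k(z)=\sum_{n=0}^k(-z)^n/n!$, and set
\[
H=\operatorname{Im}\cJ_1\Phi_k .
\]
For each $w$, the function $\Phi_k\circ M_w$ is a polynomial of degree $k$ in a permutation invariant additive function. Thus $H$ belongs to $\cI_k$ and is permutation invariant. We have $M_w(0)=0$, $\partial_jM_w(0)=-\ii a/s$ and $\Phi_k'(0)=-1$. By the Laplace inversion formula,
\[
\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}\frac{e^{w/16}}{w^{\nu}}\,dw=\frac{1}{16^{\nu-1}(\nu-1)!},
\]
and therefore $\partial_jH(0)=\operatorname{Im}(\ii a)=a$.

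To bound the seminorm, we move the contour for the remainder of the exponential series:
\[
\cJ_1\Phi_k=\cJ_1\Phi_\infty-\cJ_{8k}(\Phi_\infty-\Phi_k).
\]
For the first term, \eqref{eq:J} applies with $\Gamma=1$ and $b=1$. On the line $\re w=8k$, the disc $\mathbb D_w$ has radius at most $k/8$. For $z$ in this disc and $n\in[\ell+1]$,
\[
\big|(\Phi_\infty-\Phi_k)^{(n)}(z)\big|\le\sum_{l\ge\max(0,k+1-n)}\frac{|z|^l}{l!}
\le e^{n-k+e|z|}\le e^{n-k+4|z|}\,e^{-\re z}\le e^{\ell+1-k/2}\,e^{-\re z}.
\]
So \eqref{eq:J} applies to the second term with $\Gamma=e^{\ell+1-k/2}$ and $e^{b/16}=e^{k/2}$. Both terms have seminorm at most $C$.
\end{proof}

Given Lemmas~\ref{lem:bias} and~\ref{lem:var}, the upper bounds follow from the usual analysis of biased gradient descent, cf.\ \cite{ACPT24,AT25}. We include it for completeness.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:PL}.}
Let $\delta_t=\E[f(x_t)-f^*]$. By the Lipschitz property of $\nabla f$ and Lemmas~\ref{lem:bias} and~\ref{lem:var},
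\begin{align*}
\delta_{t+1}&\le\delta_t-\eta_t\E\big\langle\nabla f(x_t),\E[g_t|x_t]\big\rangle+\frac{\Lb\eta_t^2}2\E\norm{g_t}^2\\
&\le\delta_t-\frac{\eta_t}2\big(1-C_1\Lb d\eta_t\big)\E\norm{\nabla f(x_t)}^2+C\eta_t\psi_T+C\Lb\eta_t^2T\bar\psi_T .
\end{align*}
The choice of $t_0$ ensures that $C_1\Lb d\eta_t\le1/2$. With $u=t+t_0\ge2$, the PL condition then gives
\[
\delta_{t+1}\le\Big(1-\frac2u\Big)\delta_t+\frac{C\psi_T}{\alpha u}+\frac{C\Lb T\bar\psi_T}{\alpha^2u^2}.
\]
We multiply by $u(u-1)$ and sum over $t\in[T]$. The terms containing $\delta_t$ telescope, and
\[
(T+t_0)(T+t_0-1)\,\delta_{T+1}\le t_0(t_0-1)\,\delta_1+\frac{C\psi_T}\alpha\,T(T+t_0-1)+\frac{C\Lb T^2\bar\psi_T}{\alpha^2}.
\]
Dividing by $(T+t_0)(T+t_0-1)$ proves the theorem.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:SC}.}
Let $x^*$ minimize $f$ on $\Theta$ and put $b_t=\E\norm{x_t-x^*}^2$. As the projection is nonexpansive,
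\[
\E\langle g_t,x_t-x^*\rangle\le\frac{b_t-b_{t+1}}{2\eta_t}+\frac{\eta_t}2\E\norm{g_t}^2 .
\]
Lemma~\ref{lem:bias} gives $\E\langle\nabla f(x_t)-g_t,x_t-x^*\rangle\le C\psi_T/\alpha+\alpha b_t/4$. Strong convexity gives $\E[f(x_t)-f(x^*)]\le\E\langle\nabla f(x_t),x_t-x^*\rangle-\alpha b_t/2$. Combining these inequalities with Lemma~\ref{lem:var}, we obtain
\[
t\,\E[f(x_t)-f(x^*)]\le\frac\alpha8\big(t(t-1)b_t-t(t+1)b_{t+1}\big)+\frac C\alpha\big(t\psi_T+dG^2+T\bar\psi_T\big).
\]
The sum over $t\in[T]$ of the first term on the right is nonpositive. It remains to divide by $T(T+1)/2$ and to use the convexity of $f$.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:LB}.}
Let $\psi=\min(\psi_T,\psi_0)$ and define $h>0$ by $L^2\lambda^2h^{2\beta-2}=\psi$. By \eqref{eq:psi}, $h\le\tau$. With $H$ from Lemma~\ref{lem:hard} and $c_0=1/(2C_2)$, set
\[
f_\epsilon(x)=\frac{3\alpha}4\norm x^2+c_0Lh^\beta H\Big(\frac{\epsilon\odot x}h\Big),\qquad\epsilon\in\{-1,1\}^d .
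\]

We first check that $f_\epsilon\in\cF$. Clearly $f_\epsilon\in\cI_k$. Condition \eqref{eq:tensor} holds by the first term of $\tn H$, since the $\ell$th derivative of the quadratic part is constant. As $s\ge\lambda^{\beta/(\beta-1)}$ and $\psi\le\psi_0$, the Hessian of the second summand has norm at most
\[
\frac L2\,h^{\beta-2}\,\frac{\lambda^2}s\le\frac L2\big(\lambda h^{\beta-1}\big)^{\frac{\beta-2}{\beta-1}}
=\frac L2\Big(\frac{\sqrt\psi}L\Big)^{\frac{\beta-2}{\beta-1}}\le\frac\alpha2 .
\]
Hence $\alpha I_d\preceq\nabla^2f_\epsilon\preceq2\alpha I_d$. The function $f_{(1,\dots,1)}$ is permutation invariant and has a unique minimizer, which must be of the form $(\delta,\dots,\delta)$ with $\delta\in\R$. The minimizer of $f_\epsilon$ is then $\delta\epsilon$. Since $\norm{\nabla f_\epsilon(0)}=c_0Lh^{\beta-1}a\sqrt d=c_0\sqrt\psi$, the bounds on the Hessian give
\begin{equation}\label{eq:delta}
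\frac{c_0\sqrt\psi}{2\alpha}\le|\delta|\sqrt d\le\frac{c_0\sqrt\psi}\alpha\le1 .
\end{equation}
Thus the minimizer lies in $\Theta$, and $\norm{\nabla f_\epsilon}\le4\alpha\le G$ on $\Theta$. This proves that $f_\epsilon\in\cF$.

Next we apply Assouad's method \cite{tsybakov09}. As in \cite{zhang26}, we sum over the coordinates before maximizing over the query. By the third term of $\tn H$ and the identity $a^2s=\lambda^2/\kb^2$, for every $x\in\R^d$,
\[
\sum_{j=1}^d\big(f_\epsilon(x)-f_{\epsilon^{(j)}}(x)\big)^2\le\frac14L^2h^{2\beta}a^2s\le\frac{L^2\tau^{2\beta}\lambda^2}{4\kb^2}=\frac{d\sigma^2}{4T}.
\]
Fix a strategy with queries $X_1,\dots,X_{2T}$, and let $\mathbf P_\epsilon$ be the joint law of its seed and observations under $f_\epsilon$. By the chain rule for the Kullback--Leibler divergence,
\[
\sum_{j=1}^d\mathrm{KL}(\mathbf P_\epsilon,\mathbf P_{\epsilon^{(j)}})
=\frac1{2\sigma^2}\sum_{n=1}^{2T}\E_\epsilon\sum_{j=1}^d\big(f_\epsilon(X_n)-f_{\epsilon^{(j)}}(X_n)\big)^2\le\frac d4 .
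\]
The Pinsker and Cauchy--Schwarz inequalities then give $\sum_j\mathrm{TV}(\mathbf P_\epsilon,\mathbf P_{\epsilon^{(j)}})\le d/2$ for every $\epsilon$.

Let $\hat\epsilon_j=1$ if $\delta\hat x_j\ge0$ and $\hat\epsilon_j=-1$ otherwise. Pairing $\epsilon$ with $\epsilon^{(j)}$, we get
\[
2^{-d}\sum_\epsilon\sum_{j=1}^d\mathbf P_\epsilon(\hat\epsilon_j\ne\epsilon_j)
\ge2^{-d}\sum_\epsilon\sum_{j=1}^d\frac{1-\mathrm{TV}(\mathbf P_\epsilon,\mathbf P_{\epsilon^{(j)}})}2\ge\frac d4 .
\]
If $\hat\epsilon_j\ne\epsilon_j$, then $|\hat x_j-\delta\epsilon_j|\ge|\delta|$. By strong convexity and \eqref{eq:delta},
\[
\max_\epsilon\E_\epsilon\Big[f_\epsilon(\hat x)-\min_\Theta f_\epsilon\Big]
\ge\frac\alpha2\max_\epsilon\E_\epsilon\norm{\hat x-\delta\epsilon}^2
\ge\frac{\alpha\delta^2d}8\ge\frac{c_0^2}{32}\,\frac\psi\alpha ,
\]
which is the stated bound.\qed

\end{document}
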